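# Sound Multiplier Thresholds for Reach-avoid Verification with Lyapunov Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov densities certify that almost every trajectory from an initial set reaches a target safely. Xue showed that the inequality $\operatorname{div}(\rho f)\ge\lambda\rho$ yields such a certificate when $\lambda>0$ or $\lambda>\operatorname{div}f$. We determine how far these bounds can be relaxed for smooth systems in dimension $n\ge3$. We consider all rules $\lambda>\Lambda$ whose threshold $\Lambda$ depends continuously on the state and on finitely many derivatives of $f$ and of freely chosen auxiliary functions. First, such a rule is sound exactly when $\Lambda\ge\operatorname{div}f$ at hyperbolic sinks and, for one constant $\theta\le1$, $\Lambda$ dominates $\theta\operatorname{div}f$ on average over every periodic orbit. Every other rule has a polynomial counterexample. Next, if no hyperbolic sink lies on the boundary of the target, every sound rule reduces to a rule $\lambda>\theta\operatorname{div}f$. Up to an arbitrarily small enlargement of the target, this family verifies exactly the safe systems that expand volume exponentially until the target is hit. Finally, examples show that the family is a strictly increasing hierarchy and that the classification fails in the plane.

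## I. Introduction

A reach-avoid specification requires a system to enter a target set before it leaves a safe set. It often fails only on a null set of initial states, such as the stable manifold of a saddle. Prajna and Rantzer [3] used Rantzer's densities [2] to verify the *weak* specification, which disregards null sets.

Xue [1] relaxed their condition by introducing a multiplier $\lambda(x)$ into the density inequality. Any continuous multiplier gives safety, while progress towards the target requires a lower bound on it. Xue proved that $\lambda>0$ suffices, that $\lambda\ge0$ suffices together with a second density, and that $\lambda>\operatorname{div}f$ even gives the property for every initial state. The last bound permits negative multipliers because it uses information about $Df$. One may therefore hope for better bounds built from eigenvalues, higher derivatives or an auxiliary metric.

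In this paper we classify all continuous local bounds of this kind for smooth systems in dimension $n\ge3$. The main step joins trajectory segments of different vector fields into one attracting periodic orbit, at a cost independent of their lengths. A sound bound must exclude every such orbit, and this leaves the divergence as the only usable quantity.

Our contributions are the following.

1. For $n\ge3$ we characterize the sound thresholds (Theorem 1). In particular, a continuous threshold $\Lambda(Df)$ is sound if and only if there is $\theta\le1$ with $\Lambda(A)\ge\theta\operatorname{tr}A$ for every matrix $A$. A second density does not repair an unsound threshold.
2. For $n\ge3$ and problems with no hyperbolic sink on the target boundary, we reduce every sound threshold to the family $\theta\operatorname{div}f$ (Theorem 2). We characterize what this family verifies, up to enlarging the target (Theorem 3). It verifies linear systems for which the conditions of [1], [3] are infeasible, and it has no strongest member (Example 1).
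3. For $n\ge3$, Xue's bound $\lambda>\operatorname{div}f$ is optimal among these rules for the strong property (Theorem 4).

### Related Work

The conditions closest to ours are those of [1], which extend [3] and the guidance-barrier functions of [4]. They are sufficient conditions. The closest result in spirit is that of Jungers, Ahmadi, Parrilo and Roozbehani [5], who characterized the valid systems of quadratic Lyapunov inequalities for switched linear systems. We know of no earlier classification for density inequalities.

Angeli [6] observed that saddles of negative divergence obstruct smooth densities. Theorems 2 and 3 extend this obstruction to all sound thresholds. Converse density theorems for stability appear in [7], [8], and Theorem 3 adapts the idea of integrating a transported source.

Three other ingredients are borrowed. Taking powers of a density is classical in Bendixson–Dulac theory [9] and is used for weighted volumes in [10]. Lemma 1 is a form of the duality between auxiliary functions and invariant measures [12], applied to the divergence in [11]. Inserting rotations to equalize Floquet multipliers is an idea from generic dynamics [13], [14].

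## II. Preliminaries

Smooth means $C^\infty$, and $C^1(\overline{\mathcal X})$ consists of restrictions of $C^1$ functions on $\mathbb R^n$. We write $\dot u=\nabla u\cdot f$ and $z_\pm=\max(\pm z,0)$. The symbol $\oint$ denotes the time integral over one period. A *sink* (*source*) is an equilibrium at which all eigenvalues of $Df$ have negative (positive) real part. An ergodic measure is an ergodic invariant Borel probability measure.

### A. Problem Statement

Consider the system
$$\dot x=f(x),\qquad f\in C^\infty(\mathbb R^n,\mathbb R^n).\tag{1}$$
Its local flow is $\phi_t$, with Jacobian determinant $J_t(x)=\exp\int_0^t\operatorname{div}f(\phi_rx)\,dr$.

A *problem* consists of (1), a bounded open safe set $\mathcal X$, an open initial set $\mathcal X_0\subseteq\mathcal X$ and a compact target $\mathcal X_r\subset\mathcal X$. Put $K=\overline{\mathcal X\setminus\mathcal X_r}$.

**Definition 1.** The *strong* (*weak*) reach-avoid property holds if for every (almost every) $x\in\mathcal X_0$ there is $T\ge0$ with $\phi_Tx\in\mathcal X_r$ and $\phi_tx\in\mathcal X$ for all $t\in[0,T]$.

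### B. Conditions for Reach-avoid Verification

The conditions of [1] ask for $\rho\in C^1(\overline{\mathcal X})$ and $\lambda\in C(K)$ with
$$\rho>0\text{ on }\mathcal X_0,\qquad \operatorname{div}(\rho f)\ge\lambda\rho\text{ on }K,\qquad \rho\le0\text{ on }\partial\mathcal X,\tag{2}$$
and possibly for a second density $\rho_2\in C^1(\overline{\mathcal X})$ with
$$\operatorname{div}(\rho_2f)\ge\rho\text{ on }K.\tag{3}$$

**Proposition 1** ([1, Theorems 1 and 2, Corollary 1]). *Condition (2) implies the weak property if $\lambda>0$, or if $\lambda\ge0$ and (3) holds. It implies the strong property if $\lambda>\operatorname{div}f$.*

Throughout we put $\mu=\lambda-\operatorname{div}f$, so the middle inequality of (2) reads $\dot\rho\ge\mu\rho$. As long as a trajectory stays in $K$,
$$\rho(\phi_tx)\ge\rho(x)\exp\int_0^t\mu(\phi_rx)\,dr.\tag{4}$$
Hence a state $x\in\mathcal X$ with $\rho(x)>0$ either reaches the target safely or lies in the Borel set
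$$Z=\{x\in\mathcal X:\ \rho(x)>0,\ \phi_tx\in\mathcal X\setminus\mathcal X_r\text{ for all }t\ge0\}.$$
The weak property follows whenever $Z$ is null. We have $\phi_tZ\subseteq Z$, and since $\rho$ is bounded,
$$\sup_{t\ge0}\int_0^t\mu(\phi_rx)\,dr<\infty\qquad(x\in Z).\tag{5}$$

Fix integers $k\ge1$ and $m\ge0$. A *pair* is a smooth map $G=(f,a):\mathbb R^n\to\mathbb R^n\times\mathbb R^m$. The component $a$ holds auxiliary functions that the user may choose freely.

**Definition 2.** A *threshold* is a continuous real function $\Lambda$ on the space of $k$-jets of pairs. We write
$$\Lambda_G(x)=\Lambda\big(x,G(x),\dots,D^kG(x)\big),\qquad F_G=\Lambda_G-\operatorname{div}f.$$
The threshold *verifies* a problem if there are $a,\lambda,\rho$ satisfying (2) with $\lambda>\Lambda_G$ on $K$. It is *weakly* (*strongly*) *sound* if every problem in $\mathbb R^n$ that it verifies has the weak (strong) property.

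By compactness, $\lambda>\Lambda_G$ means that
$$\mu\ge F_G+2\varepsilon\text{ on }K\quad\text{for some }\varepsilon>0.\tag{6}$$
We write $\Lambda^\theta$ for the threshold $\theta\operatorname{div}f$, and we always put $s=1-\theta$. Proposition 1 concerns $\Lambda^0$ and $\Lambda^1$.

## III. Sound Thresholds

This section classifies the weakly sound thresholds, determines what they verify, and then treats the strong property.

### A. Weak Reach-avoid Verification

We start with the exact range of $\theta$ in both conditions of [1].

**Proposition 2.** *In every dimension, $\Lambda^\theta$ is weakly sound if and only if $\theta\le1$. Conditions (2) and (3) with $\lambda\ge\theta\operatorname{div}f$ imply the weak property for all problems if and only if $\theta<1$.*

*Proof.* Let $\theta\le1$ and $\lambda>\theta\operatorname{div}f$. If $\rho(x)>0$, then (4) gives, until the target is hit,
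$$\rho(\phi_tx)\,J_t(x)^s\ge e^{\varepsilon t}\rho(x).\tag{7}$$
So $Z$ is empty if $s=0$, and $J_t\to\infty$ on $Z$ if $s>0$. Since $\int_ZJ_t=\operatorname{vol}\phi_tZ\le\operatorname{vol}\mathcal X$, Fatou's lemma shows that $Z$ is null.

If $s>0$ and only $\lambda\ge\theta\operatorname{div}f$, then (7) holds with $\varepsilon=0$. Thus $\int_{\phi_tZ}\rho^{1/s}\ge\int_Z\rho^{1/s}$, and $Z\setminus\phi_tZ$ is null. By Liouville's formula and (3),
$$0=\int_{\phi_1Z}\rho_2-\int_Z\rho_2=\int_0^1\!\!\int_{\phi_tZ}\operatorname{div}(\rho_2f)\,dx\,dt\ge\int_Z\rho .$$
Hence $Z$ is null.

For both converses take $f=-x$, $\mathcal X=\{|x|<1\}$, $\mathcal X_0=\{|x|<1/2\}$ and a target in $\{1/2<|x|<1\}$. This target is never reached. However, $\rho=1-|x|^2$, $\lambda=-n$ and $\rho_2=-2$ satisfy (2) and (3). Moreover $\lambda\ge\theta\operatorname{div}f$ for $\theta\ge1$, strictly so for $\theta>1$. ∎

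In this example (3) is strict. It therefore refutes Remark 1 of [1], which states without proof that strictness in (3) permits negative multipliers.

General thresholds require six lemmas. The first converts averaged inequalities into pointwise ones.

**Lemma 1.** *Let $Q$ be compact and $b\in C(Q)$. If $\int b\,d\nu>0$ for every ergodic measure $\nu$ supported in $Q$, then $b+\dot u>0$ on $Q$ for some polynomial $u$.*

*Proof.* Otherwise the affine space $\{b+\dot u\}$ misses the open cone of positive functions in $C(Q)$. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $Q$ with $\int b\,d\nu\le0$ and $\int\dot u\,d\nu=0$ for all polynomials $u$. By approximation the last identity holds for all $u\in C^1$. Cut off $f$ away from $Q$ to make its flow complete. Applying the identity to $u\circ\phi_t$ shows that $\nu$ is invariant. Its ergodic decomposition contradicts the hypothesis. ∎

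Call a periodic orbit *attracting* if its nontrivial Floquet multipliers have modulus less than one.

**Lemma 2.** *Suppose some pair $G$ has a sink or an attracting periodic orbit $\Gamma$ on which $F_G$ has negative mean. Then there are balls $\mathcal X,\mathcal X_0,\mathcal X_r$ and polynomials $f,a,\lambda,\rho,\rho_2$ that satisfy $\lambda>\Lambda_{(f,a)}$, (2) and (3) strictly, although no trajectory from $\mathcal X_0$ reaches $\mathcal X_r$.*

*Proof.* The mean of $\operatorname{div}f$ on $\Gamma$ is also negative. Lemma 1 gives $u,v$ with $\dot u>F_G$ and $\dot v>\operatorname{div}f$ near $\Gamma$. By the converse Lyapunov theorem [16], there is a smooth $V$ near $\Gamma$ with $V=0$ on $\Gamma$ and $V>0$, $\dot V<0$ off $\Gamma$. Choose a compact sublevel neighborhood $U=\{V\le r\}$ on which the inequalities for $u,v$ hold. Let $\psi$ be smooth on $\mathbb R^n$, equal to $r-V$ near $U$ and negative outside $U$.

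Put $\rho_0=e^u\psi$ and $\rho_2=-Ce^{-v}$. For large $C$ we have on $U$
$$\dot\rho_0-F_G\rho_0=(\dot u-F_G)\rho_0-e^u\dot V>0,\qquad \operatorname{div}(\rho_2f)=Ce^{-v}(\dot v-\operatorname{div}f)>\rho_0 .$$
Choose balls with $\mathcal X\supset U$, $\overline{\mathcal X_0}\subset\{\psi>0\}$ and $\mathcal X_r\subset\mathcal X\setminus U$.

If $g$ and $h\ge0$ are continuous on a compact set, and $g>0$ wherever $h=0$, then $g+Mh>0$ for large $M$. We use this twice. First, the $C^1$ function $\rho=\rho_0-M\psi_-^2$ satisfies $\operatorname{div}(\rho_2f)>\rho$ on $\overline{\mathcal X}$. It agrees with $\rho_0$ to first order on $U=\{\rho\ge0\}$. Second, for small $\varepsilon>0$ and large $M'$, the function $\mu=F_G+\varepsilon+M'\rho_-$ satisfies
$$\dot\rho-\mu\rho=\dot\rho-(F_G+\varepsilon)\rho+M'\rho_-^2>0\quad\text{on }\overline{\mathcal X}.$$

Also $\rho>0$ on $\overline{\mathcal X_0}$ and $\rho<0$ on $\partial\mathcal X\cup\mathcal X_r$. All these inequalities are strict on compact sets. They survive polynomial approximation of $G$ in $C^k$, of $\rho,\rho_2$ in $C^1$ and of $\lambda$ in $C^0$. By (4), $\rho$ stays positive along trajectories from $\mathcal X_0$, so they never reach $\mathcal X_r$. ∎

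We next construct attracting orbits. A *marked pair* is $(G,p)$ with $f(p)\ne0$. A *chain* from $(G,p)$ to $(G',q)$ consists of a curve $\gamma:[0,T]\to\mathbb R^n$ from $p$ to $q$, times $0=t_0<\dots<t_l=T$ and pairs $G_i=(f_i,a_i)$ such that

- $\dot\gamma=f_i(\gamma)\ne0$ on $[t_{i-1},t_i]$;
- $G_i=G_{i+1}$ near $\gamma(t_i)$ for $0<i<l$;
- $G_1=G$ near $p$ and $G_l=G'$ near $q$.

The curve may intersect itself. The *weights*
$$\mathsf D(\gamma)=\sum_i\int_{t_{i-1}}^{t_i}\operatorname{div}f_i(\gamma)\,dt,\qquad \mathsf F(\gamma)=\sum_i\int_{t_{i-1}}^{t_i}F_{G_i}(\gamma)\,dt$$
add under concatenation. Let $G^0$ be the constant pair $(e_1,0)$ and put $o=(G^0,0)$. A *loop* is a chain from $o$ to $o$.

The transition matrix of $\dot\xi=Df_i(\gamma)\xi$ sends $\dot\gamma(0)$ to $\dot\gamma(T)$. When both equal $e_1$, it induces a map $P(\gamma)$ on $\mathbb R^n/\mathbb Re_1=\mathbb R^{n-1}$ with determinant $e^{\mathsf D(\gamma)}$.

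**Lemma 3.** *Let $n\ge3$, let $G$ be a pair and let $Q$ be a compact set without equilibria. For $y\in Q$ there are chains from $o$ to $(G,y)$ and from $(G,y)$ to $o$ whose weights are bounded independently of $y$.*

*Proof.* We first join any $(G,p)$ to any $(G',q)$. By passing through a third marked pair we may assume $p\ne q$. Choose a smooth embedded arc $\gamma$ that starts at $p$ as a trajectory of $f$ and ends at $q$ as a trajectory of $f'$. Extend $(\dot\gamma,0)$ from the arc to a pair $G''$. Take cutoffs $\chi,\chi'$, equal to one near $p$ and $q$ respectively, whose disjoint supports meet the arc only in those end portions. Then $\gamma$ is a chain for the single pair $\chi G+\chi'G'+(1-\chi-\chi')G''$.

By compactness, it remains to bound the weights for $y$ near a given $p\in Q$. Take flow-box coordinates $(z_1,z')$ centered at $p$, with $f=\partial_{z_1}$ for $|z_1|,|z'|<4h$. Let $\beta\ge0$ be smooth, supported in $(h,2h)$, with integral one. Let $\chi(z')$ be a cutoff equal to one for $|z'|\le h$ and supported in $|z'|<2h$.

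For $|y_1|,|y'|<h$, add $-\beta(z_1)\chi(z')(0,y')$ to $f$. The new trajectory from $y$ reaches $(3h,0)$ within time $4h$, and $G$ is unchanged near both ends. The modified pairs are uniformly bounded in $C^k$ along these trajectories, so the weights are bounded. Append a fixed chain from $(G,(3h,0))$ to $o$. The other direction is symmetric. ∎

**Lemma 4.** *Let $n\ge3$ and let $\gamma$ be a loop. There is a sequence of pairs with periodic orbits along which $\oint\operatorname{div}f\to\mathsf D(\gamma)$ and $\oint F_G\to\mathsf F(\gamma)$, and whose nontrivial Floquet multipliers converge to the eigenvalues of $P(\gamma)$.*

*Proof.* The curve $\gamma$ is a smooth immersion of $\mathbb R/T\mathbb Z$. On its normal bundle $\{(t,w):w\perp\dot\gamma(t)\}$ define
$$E(t,w)=\gamma(t)+w,\qquad H(t,w)=G_i(\gamma(t)+w)\quad(t_{i-1}\le t\le t_i).$$
The matching conditions make $H$ smooth near the zero section. At $(t,0)$ the map $E$ has a local inverse, and $H\circ E^{-1}=G_i$ near $\gamma(t)$.

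Embeddings of a circle are dense among its smooth maps into $\mathbb R^n$ when $n\ge3$ [15, Ch. 2]. Choose smooth embeddings $\gamma_j\to\gamma$ in $C^{k+1}$, and set
$$E_j(t,w)=\gamma_j(t)+w,\qquad H_j(t,w)=H(t,w)+(\dot\gamma_j(t)-\dot\gamma(t),0).$$
For large $j$, the map $E_j$ is injective on the zero section and a local diffeomorphism at each of its points. It is therefore a diffeomorphism on a neighborhood of that section. After a cutoff, $H_j\circ E_j^{-1}$ is a pair with periodic orbit $\gamma_j$.

The $k$-jet of this pair at $\gamma_j(t)$ depends continuously on the $k$-jets of $H_j$ and $E_j$ at $(t,0)$, whatever the size of the neighborhood. So it converges to the $k$-jet of $G_i$ at $\gamma(t)$, uniformly in $t$. Both integrals and the transition matrix converge. ∎

**Lemma 5.** *Let $n\ge3$. If some loop has $\mathsf D<0$ and $\mathsf F<0$, then some pair has an attracting periodic orbit with $\oint F_G<0$.*

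*Proof.* Write $x=(x_1,x')$, and let $\beta$ be smooth, supported in $(0,1)$, with integral one. Every $R\in SO(n-1)$ equals $e^S$ with $S$ skew and $\|S\|\le\pi$. The field $(1,\beta(x_1)Sx')$, with $a=0$, gives a chain along the first axis from $o$ to $(G^0,e_1)$. This chain has $P=R$ and $\mathsf D=0$, and its weight $\mathsf F$ is bounded independently of $R$. Fix a chain $\sigma$ from $(G^0,e_1)$ to $o$.

Traverse the given loop $\gamma$ $N$ times, then the rotation chain, then $\sigma$. For large $N$ both weights are negative for every $R$. The induced map $P(\sigma)RP(\gamma)^N$ is similar to $RB$, where $B=P(\gamma)^NP(\sigma)$ and $0<\det B<1$.

Take a singular value decomposition $B=U\Sigma V^\top$. Let $\Pi$ be the matrix of a cycle of length $n-1$, with one sign changed if necessary so that $\det\Pi=1$. Choose $R=V\Pi U^\top\in SO(n-1)$. Then $RB$ is similar to $\Pi\Sigma$, and $(\Pi\Sigma)^{n-1}=\pm(\det B)I$. All eigenvalues thus have modulus $(\det B)^{1/(n-1)}<1$. Apply Lemma 4. ∎

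**Lemma 6.** *Let $n\ge3$ and $s\ge0$. Suppose that*
$$\oint(F_G+s\operatorname{div}f)\ge0\quad\text{for every periodic orbit of every pair.}\tag{8}$$
*Then $\int(F_G+s\operatorname{div}f)\,d\nu\ge0$ for every pair and every compactly supported ergodic measure $\nu$, except possibly point masses at sinks and sources.*

*Proof.* By Lemma 4, every loop has $\mathsf F+s\mathsf D\ge0$. Put $b=F_G+s\operatorname{div}f$. By Lemma 3, for each compact $Q$ without equilibria there is $C_Q$ such that
$$\int_0^Tb(\phi_tx)\,dt\ge-C_Q\quad\text{whenever }T\ge0\text{ and }x,\phi_Tx\in Q.\tag{9}$$

If $\nu$ is not a point mass, then $\nu$-almost every $x$ is recurrent, is not an equilibrium, and has time average of $b$ equal to $\int b\,d\nu$. Apply (9) at its return times to a small closed ball around it, and divide by $T$. This gives $\int b\,d\nu\ge0$.

Let $p$ be a hyperbolic saddle, and suppose $b(p)<0$. Take a small closed ball around $p$ on which $b\le b(p)/2$ and which contains no other equilibrium. Points off the local stable and unstable manifolds leave this ball in both time directions. The time they spend in it tends to infinity as they approach $p$. This contradicts (9), with $Q$ the boundary of the ball.

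Finally, let $p$ be any equilibrium that is neither a sink nor a source. Since $n\ge3$, the real Schur form of $A=Df(p)$ has at least two diagonal blocks. We can choose two distinct blocks whose eigenvalues have nonpositive and nonnegative real parts respectively. Adding small multiples of the identity to the diagonal blocks gives hyperbolic saddle matrices $A'\to A$. Apply the previous case to $(f+(A'-A)(x-p),a)$ and use the continuity of $\Lambda$. ∎

We can now state the classification.

**Theorem 1.** *Let $n\ge3$. A threshold $\Lambda$ is weakly sound if and only if there is a constant $\theta\le1$ such that, for every pair $G=(f,a)$,*

1. *$\oint(\Lambda_G-\theta\operatorname{div}f)\ge0$ on every periodic orbit, and*
2. *$\Lambda_G\ge\operatorname{div}f$ at every sink.*

*Otherwise there is a polynomial counterexample as in Lemma 2, which also satisfies (3).*

*Proof.* Condition 1 is (8). For necessity and the last assertion, it suffices to derive conditions 1 and 2 when no pair satisfies the hypothesis of Lemma 2. Condition 2 is then immediate.

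By Lemma 5, the set $W\subset\mathbb R^2$ of weights $(\mathsf D,\mathsf F)$ of loops misses the open negative quadrant. So does its convex hull. Indeed, a convex combination in that quadrant could be taken with rational coefficients, and a positive multiple of it would lie in $W$, because $W$ is closed under addition. Separation gives $s,s_0\ge0$, not both zero, with
$$s\mathsf D+s_0\mathsf F\ge0\quad\text{on }W.$$

Some loop has $\mathsf D<0$: in the proof of Lemma 5, follow the field $(1,-L\beta(x_1)x')$ with $L$ large, and then $\sigma$. Hence $s_0>0$, and we normalize $s_0=1$. Now traverse any periodic orbit $N$ times and join it to $o$ by two fixed chains. Letting $N\to\infty$ gives (8).

For sufficiency, assume conditions 1 and 2, together with (2) and (6). Let $x\in Z$ not be a source, and let $Q\subseteq K$ be the closure of its forward orbit. A source has arbitrarily small backward invariant neighborhoods, so $Q$ contains no source. If $Q$ contained a sink $p$, the trajectory would converge to $p$, and $\mu(p)\ge2\varepsilon$ would contradict (5).

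Lemmas 6 and 1 therefore give $u$ with $\mu+s\operatorname{div}f+\dot u>\varepsilon$ on $Q$. Integrating and using (5), we obtain
$$s\log J_t(x)\ge\varepsilon t-C_x .$$
Thus $s>0$ and $J_t(x)\to\infty$. There are at most countably many sources, so $Z$ is null by Fatou's lemma, as in Proposition 2. ∎

Conditions 1 and 2 are also necessary for the non-strict rule $\lambda\ge\Lambda_G$, with or without (3), since that rule admits more certificates. For thresholds that depend only on the Jacobian, they become a pointwise inequality.

**Corollary 1.** *Let $n\ge3$ and let $\Lambda:\mathbb R^{n\times n}\to\mathbb R$ be continuous. The threshold $\Lambda(Df)$ is weakly sound if and only if there is $\theta\le1$ with $\Lambda(A)\ge\theta\operatorname{tr}A$ for all $A$.*

*Proof.* Sufficiency follows from Proposition 2. For necessity put $F(A)=\Lambda(A)-\operatorname{tr}A$. If $\operatorname{tr}B\le0$, the origin is not a source of $\dot x=Bx$. So $F(B)\ge0$ by Theorem 1 and Lemma 6.

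Let $\operatorname{tr}A>0>\operatorname{tr}B$. For large $L$ put $t_A=L/\operatorname{tr}A$ and $t_B=L/|\operatorname{tr}B|$. The geometric mean of the singular values of a matrix lies between the extreme ones. Hence there are unit vectors $v_1,v_2$ with $|e^{t_AA}v_1|=e^{L/n}$ and $|e^{t_BB}v_2|=e^{-L/n}$. Rotating first to the direction of $v_2$ and then to that of $-v_1$, we find skew matrices $S_1,S_2$ of norm at most $\pi$ with
$$e^{S_2}e^{t_BB}e^{S_1}e^{t_AA}v_1=-v_1 .$$

Let $M=\beta_1A+\beta_2S_1+\beta_3B+\beta_4S_2$, where the smooth functions $0\le\beta_i\le1$ have consecutive disjoint supports in $(0,T)$ and integrals $t_A,1,t_B,1$. Choose them so that $M$ equals $A$ for time $t_A+O(1)$ and $B$ for time $t_B+O(1)$, with $T=t_A+t_B+O(1)$. Extend $M$ periodically. The solution of $\dot v=Mv$, $v(0)=v_1$, satisfies $v(t+T)=-v(t)$. Its primitive $\gamma$ is therefore an immersed closed curve of period $2T$.

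Take embeddings $\gamma_j\to\gamma$ in $C^2$. Define fields near them by $f_j(\gamma_j(t)+w)=\dot\gamma_j(t)+M(t)w$ for small $w\perp\dot\gamma_j(t)$, and cut them off. Since $\ddot\gamma=M\dot\gamma$, we have $Df_j(\gamma_j(t))\to M(t)$ uniformly. As $\int_0^T\operatorname{tr}M=0$, Theorem 1 gives $\int_0^TF(M)\ge0$. Dividing by $L$ and letting $L\to\infty$ yields
$$\frac{F(A)}{\operatorname{tr}A}+\frac{F(B)}{|\operatorname{tr}B|}\ge0 .$$
With $s=\inf_{\operatorname{tr}B<0}F(B)/|\operatorname{tr}B|\ge0$, we get $F\ge-s\operatorname{tr}$ on all matrices. ∎

For instance, the two bounds of Proposition 1 cannot be merged into $\lambda>\min(0,\operatorname{div}f)$.

### B. Expressiveness of Sound Thresholds

Theorem 1 constrains a general threshold only on average. We now convert its certificates into certificates for the family $\Lambda^\theta$.

**Theorem 2.** *Let $n\ge3$, let $\Lambda$ be weakly sound with $\theta$ as in Theorem 1, and let $\theta'<\theta$. Every problem that is verified by $\Lambda$ and has no sink on $\partial\mathcal X_r$ is verified by $\Lambda^{\theta'}$.*

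*Proof.* Assume (2) and (6), and put $s'=1-\theta'$. Choose $s_1\in(s,s')$ so close to $s$ that $\mu+s_1\operatorname{div}f>F_G+s\operatorname{div}f$ on $K$. Set
$$\alpha=s'/s_1>1,\qquad \tilde\rho=\rho_+^\alpha,\qquad\tilde\mu=\alpha\mu .$$
Then $\tilde\rho$ is $C^1$, satisfies the sign conditions of (2), and obeys $\dot{\tilde\rho}\ge\tilde\mu\tilde\rho$ on $K$.

By Lemma 6, $b=\tilde\mu+s'\operatorname{div}f$ has positive integral for every ergodic measure in $K$, except possibly point masses at sinks and sources. The equilibria in $K$ with $b\le0$ thus form a compact set of isolated points, so there are finitely many. At each such point $q$ we make $b(q)$ positive. Each modification preserves the differential inequality and the sign of $\tilde\rho$, and never decreases $\tilde\mu$.

*Case 1: $q$ is a sink.* Since $K\cap\mathcal X_r\subseteq\partial\mathcal X_r$, we have $q\notin\mathcal X_r$. Also $\mu(q)\ge2\varepsilon$. Take a forward invariant neighborhood $U$ of $q$ that misses $\mathcal X_r$, with $\mu\ge\varepsilon$ on $U\cap K$. A point of $U\cap K$ with $\rho>0$ would lie in $Z$ and violate (5). So $\tilde\rho=0$ on $U\cap K$, and we add to $\tilde\mu$ a large nonnegative bump supported in $U$.

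*Case 2: $q$ is a source and $\tilde\rho(q)>0$.* Replace $\tilde\mu$ by $(1-\chi)\tilde\mu+\chi\dot{\tilde\rho}/\tilde\rho$, where the cutoff $0\le\chi\le1$ is supported in $\{\tilde\rho>0\}$ and $\chi(q)=1$. Then $b(q)=s'\operatorname{div}f(q)>0$.

*Case 3: $q$ is a source and $\tilde\rho(q)=0$.* Take a positive definite quadratic form $V$ in $x-q$ with $\dot V\ge cV$ on $\{V\le2r\}$, where $c,r>0$. Let $\zeta$ be smooth and nondecreasing, equal to the identity on $[0,r]$ and constant on $[2r,\infty)$. Then $w=\zeta(V)$ satisfies $\dot w\ge c\chi w$ for a cutoff $0\le\chi\le1$ supported in $\{V<r\}$ with $\chi(q)=1$. Replace $(\tilde\rho,\tilde\mu)$ by $(w^N\tilde\rho,\ \tilde\mu+Nc\chi)$, with $N$ large.

Lemma 1 now gives $u$ with $b+\dot u>0$ on $K$. The density $e^u\tilde\rho$ satisfies (2) with multiplier $\tilde\mu+\dot u+\operatorname{div}f>\theta'\operatorname{div}f$. ∎

It remains to describe what the family verifies. Let $\tau(x)\in[0,\infty]$ be the first hitting time of $\mathcal X_r$.

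**Definition 3.** A problem is *expanding* if no trajectory from $\mathcal X_0$ meets $\partial\mathcal X$ before $\mathcal X_r$, and there is $\delta>0$ such that each compact $Q\subset\mathcal X_0$ admits $c_Q>0$ with
$$J_t(x)\ge c_Qe^{\delta t}\qquad(x\in Q,\ 0\le t<\tau(x)).$$

**Theorem 3.** *The following hold in every dimension.*

1. *A problem verified by $\Lambda^\theta$ for some $\theta\le1$ is expanding.*
2. *Let a problem be expanding, let $\mathcal X_r'\subset\mathcal X$ be compact with $\mathcal X_r\subset\operatorname{int}\mathcal X_r'$, and let $\ell\ge1$ be an integer. For all sufficiently negative $\theta$, the problem with target $\mathcal X_r'$ has a $C^\ell$ solution of (2) with $\lambda=1+\theta\operatorname{div}f$.*

*Proof.* For part 1, strictness allows us to decrease $\theta$ slightly, so we may assume $s>0$. Then (7) gives the claim with $\delta=\varepsilon/s$.

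For part 2, cut off $f$ outside a neighborhood of $\overline{\mathcal X}$. Choose $t_0>0$ with $\phi_{[0,t_0]}(\mathcal X_r)\subset\operatorname{int}\mathcal X_r'$. Let $\psi\ge0$ be smooth, supported in $\operatorname{int}\mathcal X_r'$ and equal to $1/t_0$ on $\phi_{[0,t_0]}(\mathcal X_r)$. Let $\zeta\ge0$ be smooth with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. For smooth $\chi\ge0$ with compact support in $\mathcal X_0$, define
$$R(t,y)=\chi(\phi_{-t}y)\;\zeta\Big(\int_0^t\psi(\phi_{-r}y)\,dr\Big)\exp\Big(t-s\int_0^t\operatorname{div}f(\phi_{-r}y)\,dr\Big).$$

Suppose $R(t,y)\ne0$, and put $x=\phi_{-t}y$. Then $x\in\operatorname{supp}\chi$ and $t<\tau(x)+t_0$. Hence $y\in\mathcal X$ and $J_t(x)\ge ce^{\delta t}$, with $c>0$ independent of $t$ and $y$. For $s>0$, the exponential factor $e^tJ_t(x)^{-s}$ is thus $O(e^{(1-s\delta)t})$ on the support of $R(t,\cdot)$.

By the variational equations, the derivatives of $\phi_{-t}$ of order at most $\ell$ grow at most exponentially, at a rate depending only on $f$ and $\ell$. The chain rule then bounds the $y$-derivatives of $R$ up to order $\ell$ by $C_{s,\chi}e^{(M-s\delta)t}$, where $M$ is independent of $s$ and $\chi$. For $s>M/\delta$, the function
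$$\rho_\chi=\int_0^\infty R(t,\cdot)\,dt$$
is therefore $C^\ell$. It is nonnegative, vanishes outside $\mathcal X$ and is positive where $\chi>0$.

The operator $\partial_t+f\cdot\nabla_y$ annihilates $\chi(\phi_{-t}y)$ and sends $\int_0^tg(\phi_{-r}y)\,dr$ to $g(y)$. At points where $\psi=0$ it thus sends $R$ to $(1-s\operatorname{div}f)R$. Integration in $t$ gives
$$\dot\rho_\chi=\chi+(1-s\operatorname{div}f)\rho_\chi\quad\text{on }\overline{\mathcal X\setminus\mathcal X_r'}.$$
Choose countably many $\chi$ whose positivity sets cover $\mathcal X_0$. Sum the $\rho_\chi$ with positive weights small enough for convergence in $C^\ell$. ∎

As a consequence, let $n\ge3$ and let no sink lie on $\partial\mathcal X_r$. Suppose one trajectory from $\mathcal X_0$ avoids the target and converges to an equilibrium with $\operatorname{div}f\le0$. Then the problem is not expanding, so no weakly sound threshold of any order verifies it.

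### C. Generalization to Strong Reach-avoid Verification

For the strong property, no threshold improves on Xue's bound.

**Theorem 4.** *Let $n\ge3$. A threshold is strongly sound if and only if, for every pair, $F_G\ge0$ at every equilibrium and $\oint F_G\ge0$ on every periodic orbit. In that case, whenever $\rho$ satisfies (2) with $\lambda>\Lambda_G$, there is a polynomial $u$ such that $e^u\rho$ satisfies (2) with a multiplier greater than $\operatorname{div}f$.*

*Proof.* Suppose $F_G$ has negative mean on an equilibrium or periodic orbit $\Gamma$. Lemma 1 gives $u$ and $\varepsilon>0$ with $\dot u\ge F_G+\varepsilon$ on the closure of a bounded open set $U\supset\Gamma$. Choose $r$ with $\overline U\subset\{|x|<r\}$, and put
$$\mathcal X_0=U,\qquad\mathcal X_r=\{|x|\le r+2\}\setminus U,\qquad\mathcal X=\{|x|<r+3\}.$$
Let $\chi$ be a cutoff equal to one for $|x|\le r$ and zero for $|x|\ge r+1$. Then $\rho=e^u\chi$ satisfies (2) with $\lambda=\Lambda_G+\varepsilon$, but the points of $\Gamma$ never reach the target.

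Conversely, assume the stated inequalities. Together with Lemma 6 for $s=0$, they give $\int\mu\,d\nu>0$ for every ergodic measure in $K$. By Lemma 1, $\mu+\dot u>0$ on $K$ for some polynomial $u$. Then $e^u\rho$ satisfies (2) with multiplier $\lambda+\dot u>\operatorname{div}f$, and Proposition 1 applies. ∎

## IV. Examples

The first example shows that arbitrarily negative $\theta$ are needed. The second shows that Theorem 1 does not extend to $n=2$.

**Example 1.** Let $n\ge2$ and $\kappa>0$. On $\mathbb R\times\mathbb R^{n-1}$ consider
$$\dot x=(n-1+\kappa)x,\qquad\dot y=-y,$$
which has divergence $\kappa$. Put $r^2=x^2+|y|^2$ and $c=(n+\kappa)^{-1/2}$. We declare the saddle itself unsafe:
$$\mathcal X=\{0<r<3\},\quad\mathcal X_r=\{|x|\ge c,\ r\le2\},\quad\mathcal X_0=\{|x|<c,\ \tfrac14<|y|<\tfrac12\}.$$
Exactly the initial states with $x\ne0$ reach the target. We claim that
$$\Lambda^\theta\text{ verifies this problem}\iff\theta<1-1/\kappa .\tag{10}$$

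Any solution of (2) has $\rho(0)\le0$, so $\rho(0,e^{-t}y)\le Ce^{-t}$ for $(0,y)\in\mathcal X_0$. If $\lambda>\theta\kappa$, then (4) bounds this value below by $\rho(0,y)e^{(\varepsilon-s\kappa)t}$. Hence $s\kappa>1$.

Conversely, let $1<\alpha<s\kappa$. Take a smooth $\chi(x)\ge0$ equal to one for $|x|\le3/4$ and zero for $|x|\ge1$, and put
$$\rho=|y|^\alpha(1-|y|^2)_+^2\,\chi(x).$$
This function is $C^1$, positive on $\mathcal X_0$ and zero on $\partial\mathcal X$. Since $c<3/4$, the term of $\dot\rho$ containing $\chi'$ is supported in the interior of the target. So $\dot\rho\ge-\alpha\rho$ on $K$, and (2) holds with $\lambda=\kappa-\alpha>\theta\kappa$. This proves (10).

When $s\kappa>4$, the quartic $\rho=|y|^2(1-r^2)$ already suffices. With $\mu=-4+2c^{-2}(r^2-1)_+$ we get
$$\dot\rho-\mu\rho=2c^{-2}|y|^2\big(c^2-x^2+(r^2-1)_+^2\big).$$
This is nonnegative on $K$, because there either $|x|\le c$ or $2\le r\le3$.

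The necessity argument with only $\lambda\ge0$ gives $\kappa\ge1$. So for $\kappa<1$ every condition in Proposition 1 is infeasible. The same holds for the condition of [3], which is a special case of the first [1].

Replacing $\rho$ by a power of $\rho_+$, as in Theorem 2, shows that the class of problems verified by $\Lambda^\theta$, $\theta\le1$, grows as $\theta$ decreases. By (10) it grows strictly. For $n\ge3$, Theorem 2 also shows that any given weakly sound threshold fails on this example for small $\kappa$. There is thus no strongest weakly sound threshold.

**Example 2.** Let $n=2$, and let $\zeta:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,\infty)$. Put
$$b=\zeta(\operatorname{div}f),\qquad\omega=\min_{|v|=1}\det(v,Df\,v),\qquad F=\omega_--b\,\omega_++2\pi|\dot b| .$$
We show that the second-order threshold $\Lambda=\operatorname{div}f+F$ is weakly sound but violates condition 1 of Theorem 1 for every $\theta$.

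At an equilibrium, $F<0$ forces $\operatorname{div}f>0$ and $\omega>0$. Then $Df$ has no real eigenvector, so the equilibrium is a source.

On a periodic orbit, the direction of $f$ turns at rate at least $\omega$. Its total turning is $\pm2\pi$ by the theorem of turning tangents [17, Ch. VII]. Thus $\oint\omega_+\le2\pi+\oint\omega_-$. If $b$ vanishes somewhere on the orbit, then $\max b\le\min(1,\oint|\dot b|)$, and
$$\oint b\,\omega_+\le2\pi\oint|\dot b|+\oint\omega_- .$$
So $\oint F<0$ forces $\operatorname{div}f>0$ along the whole orbit, which is then a hyperbolic repelling cycle.

Now assume (2) and (6), and let $x\in Z$. By (5), a limit of the time averages along its trajectory is an invariant measure with $\int F\,d\nu<0$. Some ergodic component, supported in the limit set of $x$, has the same property. Recurrent points of a planar flow are equilibria or periodic [17, Ch. VII]. Hence this limit set contains a source or a hyperbolic repelling cycle. Such an orbit has arbitrarily small backward invariant neighborhoods, so it contains $x$. There are at most countably many such orbits, and $Z$ is null.

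Finally, consider $f_\pm=(-y,x)\pm\frac12(x^2+y^2-1)(x,y)$. The unit circle is a periodic orbit on which $\operatorname{div}f_\pm=\pm1$ and $\omega=1/2$. The integral in (8) equals $-2\pi s$ for $f_-$ and $2\pi s-\pi\zeta(1)$ for $f_+$. These cannot both be nonnegative.

## V. Conclusion

We classified the continuous local thresholds that make Xue's density inequality sound for smooth systems in dimension at least three. For the strong property, the bound $\lambda>\operatorname{div}f$ is optimal. For the weak property, the bounds $\lambda>\theta\operatorname{div}f$ form a strict hierarchy. When no sink lies on the target boundary, this hierarchy subsumes every sound threshold, and exponential volume expansion is necessary for verification.

The classification of planar thresholds remains open. Our results do not cover inequalities that are nonlinear in the density or that impose further constraints on the auxiliary functions. Theorems 2 and 3 also leave open the exact power of non-strict rules.
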